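# Minimax Rates for Subsampling Designs Optimized on Shared Random Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract**

When subsampling probabilities are tuned on the subsamples they generate, guarantees for a fixed design no longer apply. The error must be controlled for all designs at once, and it then depends on how random seeds are converted into indices. This paper determines the best control that any such conversion can provide. For $r$ independent draws from a $d$-dimensional source, the optimal uniform error in maximum mean discrepancy, and even for the sample mean, has order $r^{-1/2}$ for $d=1$, $\sqrt{\log r/r}$ for $d=2$, and $r^{-1/d}$ for $d\ge3$. Inverse probability weighting costs exactly one further dimension. The upper bounds follow from a simultaneous Ajtai-Komlós-Tusnády theorem, in which one set of seeds serves every probability measure on the cube. For the squared discrepancy from a target distribution, the optimal rate is $r^{-\min\{1/2,\,2/(d+1)\}}$, so the parametric rate is attainable precisely when $d\le3$. The usual inverse-CDF sampler is not even uniformly consistent. Sorting the source by the kernel witness function nevertheless yields a parametric oracle inequality in every dimension.

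**Keywords:** Common random numbers, Inverse probability weighting, Maximum mean discrepancy, Optimal matching, Optimal subsampling

## 1. Introduction

Subsampling makes large datasets manageable, and inverse probability weighting (IPW) keeps subsample averages unbiased under unequal selection probabilities (Horvitz and Thompson, 1952). In optimal subsampling, these probabilities are normally fixed before the final draws are made (Wang et al., 2018). Wang and Wong (2026) take a different route for transfer learning. They search over the probabilities themselves, scoring each candidate by an IPW fit and by the maximum mean discrepancy (MMD) between its subsample and the target. Their oracle inequality rests on a bound, their display (A.16), in which the subsampling error is $O(r^{-1/2})$ uniformly over designs. Such a supremum depends on the joint law of the subsamples of different designs, which they leave unspecified. We therefore ask how that joint law should be chosen, and how small the uniform error can be made.

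Reusing random numbers across candidates is standard in simulation-based estimation (Pakes and Pollard, 1989) and policy search (Ng and Jordan, 2000). That literature proves uniform convergence under complexity conditions on a given simulator. Couplings of all distributions on a space have been constructed to obtain almost sure continuity (Blackwell and Dubins, 1983) or nearly optimal pairwise costs (Angel and Spinka, 2019; Li and Anantharam, 2019). These results do not identify the smallest possible error at a distribution selected after the seeds are drawn.

The closest quantitative results come from optimal matching and particle filtering. For one fixed law on $[0,1]^q$, the worst-case expected Wasserstein error of $r$ independent draws has order

$$
\psi_q(r)=\begin{cases}r^{-1/2},&q=1,\\ \sqrt{\log r/r},&q=2,\\ r^{-1/q},&q\ge3\end{cases}
$$

(Dudley, 1969; Ajtai et al., 1984). The MMD error, in contrast, is $O(r^{-1/2})$ in every dimension (Gretton et al., 2012). For the Hilbert-ordered stratified resampling of Gerber et al. (2019), Li et al. (2022, Theorem 4) obtain an almost sure $W_1$ bound of order $r^{-1/q}$ for arbitrary weights. Those draws are not identically distributed, and their lower bound concerns the variance of ordered stratified schemes. It leaves open whether some sampler preserves the dimension-free rate for smooth statistics uniformly over designs.

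We show that no sampler with independent seeds does so. The optimal uniform rate is $\psi_d(r)$ without weights and $\psi_{d+1}(r)$ with IPW, and stratification cannot improve the exponent in dimension three or more. We attain these rates by extending the matching bounds, with the sharp planar logarithm, from one measure to all measures simultaneously. We also find the exact rate for the alignment statistic and give a sampler that restores the oracle inequality for the alignment penalty.

Section 2 formulates the problem and Section 3 describes the samplers. Section 4 states the results, Section 5 works through examples, and Section 6 concludes. The proofs are in the appendix.

## 2. Subsampling with Shared Seeds

We first distinguish a design from the mechanism that samples it, and then define the errors to be controlled.

### 2.1 Designs and Samplers

Let $z_1,\dots,z_n\in[0,1]^d$ be the source observations, each collecting covariates and response, and let $P_n$ be their empirical measure. Fix $c\in(0,1)$. Following Wang and Wong (2026), a *design* is an element of

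$$
\Pi(c)=\Big\{\pi\in\mathbb R^n:\ \sum_i\pi_i=1,\ \min_i\pi_i\ge c/n\Big\}.
$$

It determines a measure $P_\pi=\sum_i\pi_i\delta_{z_i}$ and weights $w_i=(n\pi_i)^{-1}$.

A *sampler* consists of independent random elements $U_1,\dots,U_r$, called *seeds*, and rules $I_k(\pi)=S_k(\pi,U_k)$ satisfying

$$
\Pr\{I_k(\pi)=i\}=\pi_i\qquad\text{for all }k,i,\pi. \tag{2.1}
$$

Every fixed design therefore receives an ordinary sample with replacement. The rules may depend on the data, the target, the loss and $r$, and need not be continuous or efficiently computable. Alias tables and Gumbel-max sampling are examples. So is the *file-order sampler*, which uses uniform seeds and sets $I_k(\pi)=\min\{i:\pi_1+\dots+\pi_i>U_k\}$.

### 2.2 Uniform Error Criteria

The unweighted and weighted subsample measures are

$$
\hat P_\pi=\frac1r\sum_{k=1}^r\delta_{z_{I_k(\pi)}},\qquad
\tilde P_\pi=\frac1r\sum_{k=1}^r w_{I_k(\pi)}\delta_{z_{I_k(\pi)}}.
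$$

Their means are $P_\pi$ and $P_n$. For a function class $\mathcal F$, write $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d\nu|$ and define

$$
\mathcal E_0(S)=\mathbb E\sup_{\pi\in\Pi(c)}\|\hat P_\pi-P_\pi\|_{\mathcal F},\qquad
\mathcal E_{\rm IPW}(S)=\mathbb E\sup_{\pi\in\Pi(c)}\|\tilde P_\pi-P_n\|_{\mathcal F}.
$$

Let $\mathcal K$ be a kernel with Hilbert space $\mathcal H$ and mean embeddings $\mu_P$. Given a target law $P_T$, the *witness function* of a design is $g_\pi=\mu_{P_\pi}-\mu_{P_T}$. Put

$$
\mathrm{Align}(\pi)=\|g_\pi\|_{\mathcal H}^2,\qquad
\widehat{\mathrm{Align}}(\pi)=\|\mu_{\hat P_\pi}-\mu_{P_T}\|_{\mathcal H}^2,
$$

$$
\mathcal E_{\rm A}(S)=\mathbb E\sup_{\pi\in\Pi(c)}\big|\widehat{\mathrm{Align}}(\pi)-\mathrm{Align}(\pi)\big|.
$$

These expectations are over the seeds, with the data held fixed. Our upper bounds hold for outer expectations, and our lower bounds use finitely many designs, so no measurability condition on the suprema is needed.

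## 3. Warping and Witness-Sorted Samplers

The first construction is known in computer graphics as hierarchical sample warping (McCool and Harwood, 1997; Clarberg et al., 2005). A closely related recursion appears in Ajtai et al. (1984). Our contribution is its uniform analysis and the choice of coordinates in which to run it.

**Algorithm 1** Hierarchical Warping

*Require:* a probability measure $\nu$ on $[0,1]^q$, a seed $u\in[0,1)^q$, and a schedule of coordinates, cyclic unless stated otherwise.

1. Start with the cell $Q=[0,1]^q$ and the seed box $R_Q=[0,1)^q$.
2. Halve $Q$ along the next coordinate into lower and upper cells $Q^-,Q^+$. Set $\theta_Q=\nu(Q^-)/\nu(Q)$.
3. Cut $R_Q$ along the same coordinate into half-open boxes $R_{Q^-},R_{Q^+}$, in proportions $\theta_Q$ and $1-\theta_Q$.
4. Move to the child whose seed box contains $u$, and repeat from step 2.
5. Return the point $T_\nu(u)$ to which the cells shrink.

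The volume of $R_Q$ is $\nu(Q)$, so $T_\nu(U)$ has law $\nu$ for uniform $U$. For finitely supported $\nu$, the recursion can stop once a single atom remains. Coincident observations are separated by an additional random number. We use the algorithm in three ways.

- For $\mathcal E_0$, place mass $\pi_i$ at $z_i$.
- For $\mathcal E_{\rm IPW}$, place mass $\pi_i$ at $(z_i,cw_i)\in[0,1]^{d+1}$.
- For $\mathcal E_{\rm A}$ with a Gaussian kernel, place mass $\pi_i$ at $((1+g_\pi(z_i))/2,\,z_i)$. Split the first coordinate $J=\lceil\log_2 r/(\max\{d,3\}+1)\rceil$ times before starting the cyclic schedule.

The second construction uses only the witness function. Sorting by a test function is a known way to reduce the variance of stratified resampling (Webber, 2019). Here the function changes with the design.

**Algorithm 2** Witness-Sorted Sampling

*Require:* a design $\pi$ and uniform seeds $U_1,\dots,U_r\in[0,1)$.

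1. Arrange the source in increasing order of $g_\pi(z_i)$.
2. Apply inverse-CDF sampling in that order to each seed.

## 4. Theoretical Properties

We begin with the assumptions, then show why the choice of sampler matters, and finally give the minimax rates and the oracle inequality.

**(A1)** The $z_i$ are i.i.d. from $P_S$, and $n\ge r$. The law $P_S$ has a bounded density $\rho$ on $[0,1]^d$, with $\rho\ge\rho_0>0$ on some cube $\mathcal C$.

**(A2)** The functions in $\mathcal F$ are uniformly bounded and uniformly Lipschitz. Some map $\phi:[0,1]^d\to\mathbb R^p$, with coordinates in the linear span of $\mathcal F$, satisfies

$$
\|w\phi(z)-w'\phi(z')\|\ge\|(z,w)-(z',w')\|\qquad\text{for all }z,z'\text{ and all }w,w'\in[1/2,2].
$$

**(A3)** The kernel is $\mathcal K(z,z')=\exp\{-\|z-z'\|^2/(2\sigma^2)\}$ with fixed $\sigma$, and $P_T\ne P_S$ is a fixed law on $[0,1]^d$.

Assumption (A1) makes $d$ the true dimension of the source. Assumption (A2) requires the statistics to detect every coordinate and the weight. Section 5 verifies it for means, Gaussian MMD and least squares. Constants implicit in $\lesssim$ and $\asymp$ may depend on the dimension, $c$, and the objects in these assumptions, but never on $n$ or $r$.

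**Theorem 4.1** *Assume (A1) and (A3), with $\operatorname{supp}P_T\subseteq\operatorname{supp}P_S$. Let $r\to\infty$ and $n/r\to\infty$. For the file-order sampler, there are seed-dependent designs $\hat\pi$ such that*

$$
\max_i|n\hat\pi_i-1|\le2(r/n)^{1/4},
$$

*while $\hat P_{\hat\pi}$ and $\tilde P_{\hat\pi}$ both converge weakly to $P_T$ in probability. Moreover, $\widehat{\mathrm{Align}}(\hat\pi)=o_p(1)$, but*

$$
\mathrm{Align}(\hat\pi)-\min_{\Pi(c)}\mathrm{Align}\ge(1-c^2)\,\mathrm{MMD}^2(P_S,P_T)-o_p(1).
$$

Theorem 4.1 shows that a search can choose the subsample while barely changing the probabilities. All weights tend to one, so IPW does not undo the selection. The next result shows that warping prevents this behavior.

**Theorem 4.2** *Let $U_1,\dots,U_r$ be independent and uniform on $[0,1)^q$, with $r\ge2$. Then*

$$
\mathbb E\sup_\nu W_1\Big(\frac1r\sum_{k=1}^r\delta_{T_\nu(U_k)},\ \nu\Big)\le C_q\,\psi_q(r),
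$$

*where the supremum runs over all probability measures on $[0,1]^q$.*

The order $\psi_q(r)$ is already necessary for the uniform measure alone. Choosing the measure after seeing the seeds thus costs only a constant factor in $W_1$. The delicate case is $q=2$, where each of about $\log r$ scales can contribute $r^{-1/2}$. The proof shows that both the measure and the test function have square-summable coefficients across scales.

**Theorem 4.3** *Under (A1) and (A2), with probability tending to one over the source sample as $r\to\infty$,*

$$
\inf_S\mathcal E_0(S)\asymp\psi_d(r),\qquad
\inf_S\mathcal E_{\rm IPW}(S)\asymp\psi_{d+1}(r).
$$

*Algorithm 1 attains both upper bounds for every source dataset.*

By Theorem 4.3, smoothness of the test functions brings no improvement: uniformly over designs, the sample mean converges as slowly as the Wasserstein distance. IPW adds a dimension because neighboring observations can be given different weights, which makes the weight a free coordinate.

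**Remark 1** *Stratification does not remove this obstruction. Suppose (2.1) is required only on average over $k$, as in stratified resampling. Let $q=d$ for $\mathcal E_0$ and $q=d+1$ for $\mathcal E_{\rm IPW}$. Under (A1) and (A2), if $q\ge2$ and $n\ge Cr\log r$ for a large constant $C$, then with probability tending to one every such scheme has error $\gtrsim(r\log r)^{-1/q}$. The $r^{-1/q}$ bound of Li et al. (2022) is therefore optimal within this larger class up to a logarithm, even for a fixed finite set of smooth statistics. Appendix B gives the proof.*

**Theorem 4.4** *Under (A1) and (A3), with probability tending to one over the source sample as $r\to\infty$,*

$$
\inf_S\mathcal E_{\rm A}(S)\asymp r^{-\min\{1/2,\ 2/(d+1)\}}.
$$

*Algorithm 1 attains the upper bound for every source dataset and every target law.*

Theorem 4.4 determines when the uniform bound (A.16) of Wang and Wong (2026) is achievable. By bounded differences, the supremum defining $\mathcal E_{\rm A}$ lies within $O_p(r^{-1/2})$ of its mean. Replacing $P_T$ in $\widehat{\mathrm{Align}}$ by the empirical measure of $n_T\ge r$ target observations changes it uniformly by $O_p(r^{-1/2})$. Under our assumptions, their bound consequently holds for a suitable sampler when $d\le3$ and fails for every sampler when $d\ge4$.

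**Remark 2** *The lower bounds concern independent seeds and an unrestricted search. Without independence, one could order all $n^r$ subsamples by their MMD error and select among them with a single uniform variable. This would make the fixed-design tail bound uniform. Likewise, if only $K\ge2$ designs are examined, each with fresh seeds, a union bound controls their MMD errors at order $\sqrt{\log K/r}$. We do not claim that a particular swarm algorithm finds the unfavorable designs.*

**Theorem 4.5** *Let $\mathcal K$ be a kernel on any space, with $\mathcal K(z,z)\le1$. For every source dataset and target law, Algorithm 2 satisfies*

$$
\mathbb E\sup_\pi\big\{\mathrm{Align}(\pi)-\widehat{\mathrm{Align}}(\pi)\big\}\le11\,r^{-1/2}.
$$

*Let $\hat R(\pi)\ge0$ be any criterion, possibly seed-dependent, and let $\lambda\ge0$. If $\hat\pi$ minimizes $\hat R+\lambda\widehat{\mathrm{Align}}$ over $\Pi(c)$ to within $\varepsilon$, then*

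$$
\mathbb E\big[\hat R(\hat\pi)+\lambda\,\mathrm{Align}(\hat\pi)\big]
\le\inf_{\pi\in\Pi(c)}\big\{\mathbb E\hat R(\pi)+\lambda\,\mathrm{Align}(\pi)\big\}+12\lambda r^{-1/2}+\varepsilon .
$$

Theorem 4.5 is compatible with Theorem 4.4 because a minimizer exploits only errors that make a design look too good. Witness sorting controls those errors in every dimension. The criterion $\hat R$ may be the empirical robust risk of Wang and Wong (2026), and the comparison is with designs fixed before the seeds are drawn.

## 5. Examples

Assumption (A2) has a simple sufficient condition. Suppose the span of a uniformly bounded and uniformly Lipschitz class contains the coordinates of $v(z)(1,z)$ for a positive Lipschitz function $v$. From $y=wv(z)(1,z)$, we recover $z=(y_1,\dots,y_d)/y_0$ and $w=y_0/v(z)$. These operations are Lipschitz, so a large multiple of $v(z)(1,z)$ serves as $\phi$.

**Example 1 (Horvitz-Thompson means).** Take $\mathcal F$ to consist of the constant function and the coordinates, with $v=1$. When $d=1$, either of the two weighted averages can be kept uniformly within $O(r^{-1/2})$ of its mean, by sorting on $w_i$ or on $w_iz_i$. Controlling both costs exactly a factor $\sqrt{\log r}$.

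**Example 2 (Gaussian MMD).** The Gaussian space $\mathcal H$ contains $v=\mathcal K(\cdot,0)$ and its partial derivatives. Its unit ball therefore satisfies (A2).

**Example 3 (Least squares).** Let $z=(x,y)$ and let $\mathcal F$ consist of the losses $(y-\beta_0-x^\top\beta)^2$, with parameters in a compact set having nonempty interior. The coefficients of this polynomial in the parameters lie in the span of $\mathcal F$. They include $1$, $2x_j$ and $-2y$. With 50 covariates satisfying (A1) jointly with the response, the best uniform rate for the IPW empirical risk is $r^{-1/52}$.

Table 1: Optimal uniform rates

| $d$ | $\mathcal E_0$ | $\mathcal E_{\rm IPW}$ | $\mathcal E_{\rm A}$ |
|---|---|---|---|
| 1 | $r^{-1/2}$ | $\sqrt{\log r/r}$ | $r^{-1/2}$ |
| 2 | $\sqrt{\log r/r}$ | $r^{-1/3}$ | $r^{-1/2}$ |
| 3 | $r^{-1/3}$ | $r^{-1/4}$ | $r^{-1/2}$ |
| $\ge4$ | $r^{-1/d}$ | $r^{-1/(d+1)}$ | $r^{-2/(d+1)}$ |

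## 6. Concluding Remarks

Samplers that have the same law at each fixed design can behave very differently once the design is optimized. File-order sampling can be steered to any distribution on the source support. Warping achieves the best uniform rates, and witness sorting protects the minimization of an alignment penalty.

Our rates are for fixed dimension and bounded support. Their dependence on a growing dimension, and their counterparts for searches with a limited number of evaluations, remain to be determined.

## Appendix A. Technical Proofs

### A.1 Notations and Lemmas

For uniform seeds, let $\xi$ be their empirical measure minus Lebesgue measure. Boxes are axis-parallel, and $|R|$ denotes volume. We use symmetrization, contraction, the Sudakov-Fernique inequality and bounded differences in their standard forms (Ledoux and Talagrand, 1991; Boucheron et al., 2013).

In one dimension, $\Pr(\sup_t|\xi[0,t]|>s)\le2e^{-2rs^2}$ (Massart, 1990). Hence

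$$
\mathbb E\sup\{|\xi(G)|:\ G:[0,1]\to[0,1]\text{ monotone}\}\le1.3\,r^{-1/2}. \tag{A.1}
$$

The classical bound on $\mathbb EW_1(P_n,P_S)$ and bounded differences give, with probability tending to one,

$$
W_1(P_n,P_S)\lesssim n^{-1/\max\{d,3\}}. \tag{A.2}
$$

A *guillotine partition* is obtained from the cube by repeatedly cutting one box along one coordinate.

**Lemma 1** *Let $A(K)$ be the supremum of $\sum_R|\xi(R)|$ over guillotine partitions into at most $K$ boxes. Then $\mathbb EA(K)\lesssim(K/r)^{2/5}$.*

*Proof.* Since $A(K)\le2$, assume $K\le r$. By refining, we may use exactly $K$ boxes. The sum is the maximum of $\xi(F)$ over functions equal to $\pm1$ on each box. The values of $F$ at the seeds are determined by the tree of cuts, their directions, the signs, and the number of seeds in each box. There are at most $(8q)^K\binom{r+K}{K}$ possibilities. Symmetrization and the finite-class maximal inequality give $\mathbb EA(K)\lesssim\sqrt{K\log(er/K)/r}\lesssim(K/r)^{2/5}$. □

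**Lemma 2** *For a box $B$, put $D(B)=\sup_{R\subseteq B}|\xi(R)|$, over boxes $R$, and $D_+(B)=(D(B)-1/r)_+$. Then $\mathbb ED_+(B)^4\lesssim(|B|/r)^2$.*

*Proof.* Let $N$ count the seeds in $B$, and put $x=r|B|$. If $x\le1$, then $rD_+\le(N-1)_+$, whose fourth moment is at most $\sum_{k\ge2}k^4x^k/k!\lesssim x^2$.

If $x>1$, use $rD\le|N-x|+N\Delta_N$, where $\Delta_N$ is the box discrepancy of $N$ uniform points in $B$. The multivariate tail bound $\Pr(\sqrt N\Delta_N>s\mid N)\le Ce^{-s^2/C}$ (Kiefer, 1961) gives $\mathbb E(rD)^4\lesssim x^2+\mathbb EN^2\lesssim x^2$. □

The next lemma uses the smooth-maximum form of Lindeberg's method, as in Chatterjee (2005).

**Lemma 3** *Let $\mathcal A$ be finite, with $H=\log|\mathcal A|>0$. Let $Y_1,\dots,Y_r$ be independent symmetric vectors in $[-b,b]^{\mathcal A}$. Suppose a centered Gaussian vector $G$ satisfies*

$$
\mathbb E(G_a-G_{a'})^2\le\sum_k\mathbb E(Y_{k,a}-Y_{k,a'})^2+\eta^2\qquad\text{for all }a,a'.
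$$

*Then, for an absolute constant $C$,*

$$
\mathbb E\max_a\sum_kY_{k,a}\ge\mathbb E\max_aG_a-C\eta H^{1/2}-Cb\,r^{1/4}H^{3/4}.
$$

*Proof.* The function $F(x)=\beta^{-1}\log\sum_ae^{\beta x_a}$ is within $H/\beta$ of $\max_ax_a$. Its fourth partial derivatives have absolute sum $O(\beta^3)$. Let $Z_k$ be independent centered Gaussian vectors with the covariances $\Sigma_k$ of the $Y_k$. Both $\mathbb EF(x+Y_k)$ and $\mathbb EF(x+Z_k)$ equal

$$
F(x)+\tfrac12\langle\Sigma_k,\nabla^2F(x)\rangle+O(b^4\beta^3).
$$

For $Y_k$, this follows from Taylor's formula and symmetry. For $Z_k$, differentiate $t\mapsto\mathbb EF(x+\sqrt tZ_k)$ twice by Gaussian integration by parts, noting that the entries of $\Sigma_k$ are bounded by $b^2$.

Replacing the summands one at a time changes the expected maximum by $O(rb^4\beta^3+H/\beta)$. Optimizing $\beta$ gives the last error term. Finally, add independent $N(0,\eta^2)$ variables to the coordinates of $\sum_kZ_k$ and apply Sudakov-Fernique. □

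The lower bounds use bounded arrays $X_{k,a}\in\mathbb R^p$, with $a$ in a finite set $\mathcal A$, that are independent across $k$. With independent random signs $\sigma_k$, define

$$
\mathcal D=\sum_{j=1}^p\mathbb E\max_a\Big|\frac1r\sum_k(X_{k,a,j}-\mathbb EX_{k,a,j})\Big|,\qquad
\mathcal R=\sum_{j=1}^p\mathbb E\max_a\frac1r\sum_k\sigma_kX_{k,a,j}.
$$

Desymmetrization gives

$$
\mathcal R\le2\mathcal D+\sum_j\mathbb E\max_a\frac1r\sum_k\sigma_k\,\mathbb EX_{k,a,j}. \tag{A.3}
$$

If the means do not depend on $k$ and have entries bounded by $b$, the last term is at most $pb\,r^{-1/2}$.

**Lemma 4** *Let $\nu_a$ be the average over $k$ of the laws of $X_{k,a}$, and suppose $|\mathcal A|\ge e^{\delta r}$. Assume that, for $a\ne a'$, the positive and negative parts of $\nu_a-\nu_{a'}$ have mass at least $\gamma$ and are carried by sets at distance at least $h$. Then $\mathcal R\gtrsim h$ for large $r$, with constants depending only on $\delta,\gamma,p$.*

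*Proof.* This is a variant of Sudakov minoration for Bernoulli processes. Let $E$ carry the positive part. Testing against $(h-\operatorname{dist}(\cdot,E))_+$ shows that

$$
\frac1r\sum_k\mathbb E\min\{\|X_{k,a}-X_{k,a'}\|,h\}\ge\gamma h. \tag{A.4}
$$

We localize using random Fourier features (Rahimi and Recht, 2007). Take independent signs $\sigma_{kj}$, uniform phases $\tau_{kj}$, and frequencies $\zeta_{kj}$ uniform on $[0,1]$. Set

$$
Y_{k,a}=h\sum_j\sigma_{kj}\cos(\zeta_{kj}X_{k,a,j}/h+\tau_{kj}).
$$

Then $|Y_{k,a}|\le ph$, and contraction gives $\mathbb E\max_a\sum_kY_{k,a}\le r\mathcal R$. Also,

$$
\mathbb E\{\cos(\zeta x+\tau)-\cos(\zeta y+\tau)\}^2=1-\frac{\sin(x-y)}{x-y}\gtrsim\min\{|x-y|,1\}^2.
$$

By (A.4) and Jensen's inequality, $\sum_k\mathbb E(Y_{k,a}-Y_{k,a'})^2\gtrsim r\gamma^2h^2$.

Restrict to a subset whose log-cardinality lies in $[\delta'r/2,\delta'r]$, where $\delta'\le\delta$. Lemma 3, with independent $G_a$, yields $\mathcal R\ge h(C^{-1}\gamma\delta'^{1/2}-Cp\,\delta'^{3/4})$. Choose $\delta'$ small. □

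**Lemma 5** *Let $B_1,\dots,B_L$ be disjoint sets with $P_S(B_l)\ge\kappa/L$, where $L\le\kappa n/32$. With probability at least $1-e^{-\kappa n/32}$, at least half of them contain at least $\kappa n/(2L)$ observations each.*

*Proof.* Otherwise, the union of some $\lceil L/2\rceil$ sets contains less than half its expected number of observations. By Chernoff's inequality, this has probability at most $2^Le^{-\kappa n/16}$. □

We call the sets supplied by Lemma 5 *well populated*. We also use the following packing fact. Any subset containing at least half of $\{\pm1\}^N$ contains at least $e^{N/8}/2$ points at mutual Hamming distance at least $N/4$. This follows by greedy selection, because a ball of radius $N/4$ has relative size at most $e^{-N/8}$.

### A.2 Proof of Theorem 4.1

Put $m=\lfloor(n/r)^{1/2}\rfloor$ and $s=\lfloor m^{1/2}\rfloor$. Let $i_k$ be the $k$th index drawn under the uniform design. Call $k$ *isolated* if the window $\{i_k-m,\dots,i_k+2m\}$ lies in $\{1,\dots,n\}$ and meets no other such window. A given $k$ fails to be isolated with probability $O(rm/n)=o(1)$.

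Draw auxiliary independent points $y_k\sim P_T$. For each isolated $k$, choose $j\in\{0,\dots,s\}$ minimizing $\|z_{i_k+j}-y_k\|$. Set $n\hat\pi_i=1-j/m$ on the first $m$ indices of its window and $n\hat\pi_i=1+j/m$ on the last $m$. Set $n\hat\pi_i=1$ elsewhere. The probabilities sum to one, and $|n\hat\pi_i-1|\le s/m\le2(r/n)^{1/4}$.

For $i_k-1\le i\le i_k+m$, the cumulative probability is now $(i-j)/n$. Hence $I_k(\hat\pi)=i_k+j$. The observations are independent of the seeds, $s\to\infty$, and $y_k\in\operatorname{supp}P_S$. Dominated convergence therefore gives $\mathbb E\|z_{I_k(\hat\pi)}-y_k\|\to0$. Thus $\hat P_{\hat\pi}\to P_T$. The weights tend uniformly to one, so $\tilde P_{\hat\pi}\to P_T$ as well, whereas $P_{\hat\pi}\to P_S$.

Finally, $cP_n+(1-c)\hat P_{\hat\pi}$ corresponds to a design in $\Pi(c)$. Its alignment tends to $c^2\mathrm{MMD}^2(P_S,P_T)$. □

### A.3 Proof of Theorem 4.2

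By Kantorovich duality, we must bound $\xi(f\circ T_\nu)$ uniformly over $\nu$ and 1-Lipschitz $f$. Call a cell *occupied* if $\nu(Q)>0$.

**The case $q=1$.** The map $T_\nu$ is monotone. The $W_1$ distance is at most the largest difference of distribution functions, so (A.1) applies.

**The case $q\ge3$.** We record a bound that will also be used later. Divide the recursion into stages $0,\dots,J$, with at most $K_j$ occupied cells at stage $j$. Suppose $f$ oscillates by at most $\alpha2^{-j}$ on the closure of each such cell. Let $F_j$ equal, on $R_Q$, the value of $f$ at the center of $Q$. The seed boxes form guillotine partitions, so telescoping gives

$$
|\xi(f\circ T_\nu)-\xi(F_0)|\le2\alpha\Gamma,\qquad
\Gamma=2^{-J}+\sum_{j=1}^J2^{-j}A(K_j). \tag{A.5}
$$

If $K_j\lesssim r8^{-(J-j)}$, Lemma 1 yields

$$
\mathbb E\Gamma\lesssim2^{-J}+\sum_{j\le J}2^{-j}2^{-6(J-j)/5}\lesssim2^{-J}. \tag{A.6}
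$$

Now let stage $j$ occur after $jq$ splits, and take $J=\lceil\log_2r/q\rceil$. Then $K_j=2^{jq}$, $\alpha=\sqrt q$, and $F_0$ is constant. The result follows.

**The case $q=2$.** Let $\mathcal Q_m$ be the $2^m$ cells after $m$ splits. Their sides are comparable to $h_m=2^{-m/2}$. Set $\theta_Q=1/2$ for unoccupied cells, and put $a_Q=2\theta_Q-1$.

*Step 1: coefficients of the measure.* Let $s_1(Q),s_2(Q)$ be the ratios of the side lengths of $R_Q$ to those of $Q$. Define

$$
\omega_Q=(s_1^{1/4}+s_1^{3/4})(s_2^{1/4}+s_2^{3/4}),
$$

which is positive exactly on occupied cells. A split multiplies one ratio by $1\pm a_Q$ and preserves the other. For $\alpha\in\{1/4,3/4\}$, the binomial series gives

$$
\tfrac12\{(1+a)^\alpha+(1-a)^\alpha\}\le1-\tfrac3{32}a^2.
$$

Hence $|Q^-|\omega_{Q^-}+|Q^+|\omega_{Q^+}\le|Q|\omega_Q(1-3a_Q^2/32)$. Telescoping over the tree gives

$$
\sum_Q|Q|\,\omega_Qa_Q^2\lesssim1. \tag{A.7}
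$$

Follow the cells containing a uniformly distributed point $x$. Each of the four monomials in $\omega_Q$, raised to the power $4/3$, has exponents at most one. It is therefore a nonnegative supermartingale starting at one. The maximal inequality gives

$$
\big|\{x:\sup_{Q\ni x}\omega_Q>4t\}\big|\le4t^{-4/3}. \tag{A.8}
$$

*Step 2: coefficients of the test function.* Let $f_Q$ be the $L^2(Q)$ projection of $f$ onto affine functions, and put $b_Q^2=|Q|^{-2}\int_Q(f-f_Q)^2$. Comparison with a constant shows that $b_Q\lesssim1$, $\|\nabla f_Q\|\lesssim1$, and $\sup_Q|f-f_Q|\lesssim|Q|^{1/2}$. We need the following form of Dorronsoro's (1985) estimate:

$$
\sum_{Q\subseteq Q_0}|Q|\,b_Q^2\lesssim|Q_0|\qquad\text{for every cell }Q_0. \tag{A.9}
$$

To verify it, subtract a constant from $f|_{Q_0}$ and extend it to a compactly supported function $F$ with $\|\nabla F\|_2^2\lesssim|Q_0|$. Split $F$ at frequency $1/h_m$, and apply Poincaré's inequality twice on each cell to the low-frequency part. This gives

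$$
\sum_{Q\in\mathcal Q_m,\,Q\subseteq Q_0}|Q|b_Q^2\lesssim\int|\hat F(\zeta)|^2\min\{h_m^{-2},h_m^2|\zeta|^4\}\,d\zeta.
$$

The minima sum over $m$ to $O(|\zeta|^2)$, which proves (A.9).

Apply (A.9) to the maximal cells with $\omega_Q>t$, and integrate in $t$. By (A.8),

$$
\sum_Q|Q|\,\omega_Qb_Q^2\lesssim\int_0^\infty\big|\{x:\sup_{Q\ni x}\omega_Q>t\}\big|\,dt\lesssim1. \tag{A.10}
$$

*Step 3: summation over scales.* For occupied $Q$, let $L_Q$ be the coordinatewise increasing affine map from $R_Q$ to $Q$. Define $F_m=f_Q\circ L_Q$ on $R_Q$ for $Q\in\mathcal Q_m$. With $J=\lceil\log_2r\rceil$, we have $\|f\circ T_\nu-F_J\|_\infty\lesssim r^{-1/2}$.

Let $Q'$ be an occupied child of $Q\in\mathcal Q_m$. On $R_{Q'}$, we have $\|L_{Q'}-L_Q\|\lesssim h_m|a_Q|$. Also, $f_{Q'}-f_Q$ is the affine projection of $f-f_Q$ on $Q'$, so its supremum there is $O(h_mb_Q)$. Thus $F_{m+1}-F_m$ is affine on $R_{Q'}$ and bounded there by $O(h_m(|a_Q|+b_Q))$.

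An affine function $G$ on a box $R$ is a sum of monotone functions of single coordinates. Integrating over their level sets gives $|\xi(G1_R)|\lesssim D(R)\sup_R|G|$. Therefore

$$
|\xi(f\circ T_\nu)|\lesssim r^{-1/2}+D([0,1)^2)+\sum_{m<J}\sum_{Q\in\mathcal Q_m}h_m(|a_Q|+b_Q)D(R_Q),
$$

where only occupied cells are included. Replacing $D$ by $D_+$ in the sum costs $O(\sum_{m<J}2^mh_m/r)=O(r^{-1/2})$. Cauchy-Schwarz, (A.7) and (A.10) now yield

$$
|\xi(f\circ T_\nu)|\lesssim r^{-1/2}+D([0,1)^2)+\Big(\sum_{m<J}V_m\Big)^{1/2},\qquad
V_m=\sum_{Q\in\mathcal Q_m\text{ occupied}}\frac{D_+(R_Q)^2}{\omega_Q}. \tag{A.11}
$$

*Step 4: uniformity in the measure.* Fix $m$. For $i,j\ge0$, consider the cells whose seed boxes have sides in $(2^{-i-1},2^{-i}]$ and $(2^{-j-1},2^{-j}]$. Each such seed box lies in one of the $2^{i+j}$ fixed boxes

$$
B=\big([k2^{-i},(k+2)2^{-i})\times[l2^{-j},(l+2)2^{-j})\big)\cap[0,1)^2.
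$$

By disjointness, each $B$ contains at most 16 of them. The class has at most $2^m$ members, so

$$
\sum_{Q\text{ in the class}}D_+(R_Q)^2\le2^{m/2}\Big(16\sum_BD_+(B)^4\Big)^{1/2}.
$$

The right side does not depend on $\nu$. By Lemma 2, its expectation is $O(2^{(m-i-j)/2}/r)$. Throughout the class,

$$
\omega_Q\gtrsim2^{(m-i-j)/2}\,2^{|i-m/2|/4}\,2^{|j-m/2|/4}.
$$

Summing over $i,j$ gives $\mathbb E\sup_\nu V_m\lesssim1/r$. Since $\mathbb ED([0,1)^2)\lesssim r^{-1/2}$, inequality (A.11) gives the bound $\sqrt{J/r}$. □

### A.4 Proof of Theorem 4.3

**Upper bounds.** Theorem 4.2 applies directly to $\mathcal E_0$. For IPW, the functions $(z,v)\mapsto vf(z)/c$ are uniformly Lipschitz on $[0,1]^{d+1}$. Their integrals against $\sum_i\pi_i\delta_{(z_i,cw_i)}$ are $P_nf$, and their sample averages are $\tilde P_\pi f$. Apply Theorem 4.2 with $q=d+1$.

**Lower bounds.** Fix any sampler and put $\epsilon=(1-c)/3$. Let $q=d$ in the unweighted case and $q=d+1$ for IPW. For a family of designs $\pi^a$, set respectively

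$$
X_{k,a}=\phi(z_{I_k(\pi^a)})\qquad\text{or}\qquad X_{k,a}=w_{I_k(\pi^a)}\phi(z_{I_k(\pi^a)}).
$$

The error under study is $\gtrsim\mathcal D$. By (A.3), it suffices for $q\ge2$ to prove $\mathcal R\gtrsim\psi_q(r)$. All events used below depend only on the source data.

*The case $q=1$.* By (A.2), some coordinate of $\phi$ has variance bounded away from zero under $P_n$. Let $Z$ be its centered sum under the uniform design. Then $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\gtrsim\sqrt r$.

*The unweighted case $q\ge3$.* Cut $\mathcal C$ into $L=M^d$ equal cubes and shrink each by half about its center. The resulting sets are separated by $\gtrsim1/M$ and have probability at least $\kappa/L$, for a constant $\kappa>0$. Take $M=\lfloor(\kappa r/32)^{1/q}\rfloor$.

By Lemma 5, we can form $N=\lfloor L/4\rfloor$ disjoint pairs of well-populated sets and mark $k_0=\lceil\kappa n/(2L)\rceil$ observations in each set. For $a\in\{\pm1\}^N$, define

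$$
n\pi_i^a=\begin{cases}1+\epsilon a_j,&i\text{ marked in the first set of pair }j,\\
1-\epsilon a_j,&i\text{ marked in the second set of pair }j,\\
1,&\text{otherwise.}\end{cases} \tag{A.12}
$$

These designs lie in $\Pi(c)$. The difference $P_{\pi^a}-P_{\pi^{a'}}$ has constant sign on each set and vanishes elsewhere. If $a,a'$ have Hamming distance at least $N/4$, its positive mass is at least $\epsilon k_0N/(2n)\gtrsim1$. Since $N\asymp r$, the packing fact, (A2) and Lemma 4 give $\mathcal R\gtrsim1/M\asymp r^{-1/q}$.

*The weighted case $q\ge3$.* Use the same cubes and the same formula for $M$, now with $q=d+1$. In each well-populated cube, form $M$ pairs of disjoint groups, each group containing $k_0=\lfloor\kappa n/(4M^{d+1})\rfloor$ observations. There are $N\asymp M^{d+1}\asymp r$ pairs in total.

Give each pair its own sign $a_j$. On the two groups of the $l$th pair in a cube, set

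$$
n\pi_i^a=1\pm\epsilon\,\frac{4l-1+a_j}{4M},\qquad l=1,\dots,M.
$$

Set $n\pi_i^a=1$ elsewhere. Each combination of a cube and a value $n\pi_i\ne1$ is used by only one group, for only one value of its sign. Distinct combinations are separated by $\gtrsim1/M$ in the $(z,w)$ coordinates. Changing one sign moves mass $2k_0/n\gtrsim1/N$ between such combinations. The packing fact, (A2) and Lemma 4 again give $\mathcal R\gtrsim1/M$.

*The case $q=2$.* Let $\nu_\pi$ be the law of $z_I$ in the unweighted case, and of $(z_I,n\pi_I)$ in the weighted case, where $I\sim\pi$.

We first construct a fixed square $\mathcal S$ with the following property. For every measurable $a:\mathcal S\to\{\pm1\}$, there are a law $\Lambda_a$ on $[0,2]^2$ and a design $\pi^a$, with weights in $[1/2,2]$, such that

$$
W_1(\nu_{\pi^a},\Lambda_a)\lesssim n^{-1/4}. \tag{A.13}
$$

The densities of the $\Lambda_a$ are uniformly bounded. On $\mathcal S$, they equal a fixed function plus a fixed positive multiple of $a$.

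For both constructions, couple $Z\sim P_S$ with a uniform index $I_0$ so that $\mathbb E\|Z-z_{I_0}\|=W_1(P_n,P_S)$, and use (A.2).

In the unweighted case, choose disjoint squares $\mathcal S$ and $\mathcal S+v$ in $\mathcal C$, and extend $a$ by zero. Give $\Lambda_a$ the density $\rho+\epsilon\rho_0\{a-a(\cdot-v)\}$. Put

$$
T=\frac{d\Lambda_a}{dP_S}(Z),\qquad\pi_i^a=\mathbb E[T1\{I_0=i\}].
$$

Then $|n\pi_i^a-1|\le\epsilon$. Reweighting the coupling by $T$ proves (A.13).

In the weighted case, $d=1$. Choose $\mathcal S\subset\mathcal C\times(1,1+\epsilon/2)$. Define $b(z,t)=a(z,t)/t$ and $b(z,t+\epsilon/2)=-b(z,t)$ for $(z,t)\in\mathcal S$. Extend $b$ evenly about $t=1$, and by zero elsewhere. Let $(Z,T)$ have density

$$
\rho_a(z,t)=\frac{\rho(z)+\rho_0b(z,t)}{2\epsilon},\qquad|t-1|\le\epsilon.
$$

Its first marginal is $P_S$, and $\mathbb ET=1$. Let $\Lambda_a$ have density $t\rho_a$.

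Take $T$ conditionally independent of $I_0$ given $Z$, and draw $t_i$ independently from the law of $T$ given $I_0=i$. The empirical measure of the points $(z_i,t_i)$ has mean equal to the law of $(z_{I_0},T)$. Partition the domain into $O(n^{1/2})$ squares of side $n^{-1/4}$. By Cauchy-Schwarz, the expected total error in their frequencies is $O(n^{-1/4})$. Some realization of this empirical measure is therefore within $O(n^{-1/4})$ of $\rho_a$ in $W_1$.

For that realization, the average $\bar t$ is $1+O(n^{-1/4})$. Set $\pi_i^a=t_i/(n\bar t)$. Then $n\pi_i^a$ lies between $(1-\epsilon)/(1+\epsilon)$ and its reciprocal, so the design is admissible. Multiplication by $t$ preserves bounded Lipschitz functions up to a constant, which proves (A.13).

We now compare with a truncated Gaussian free field. Rescale $\mathcal S$ to the unit square and put $M=\lfloor r^{1/8}\rfloor$. Let $\mathcal A$ consist of the sign functions that are constant on the cells of its $M\times M$ grid. For $1\le j,l\le M$, let $e_{jl}$ be the product-of-sines Dirichlet eigenfunctions, extended by zero and normalized to have orthonormal gradients. With independent standard Gaussian variables $\gamma_{jl}$, set

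$$
\Phi=\sum_{j,l\le M}\gamma_{jl}e_{jl},\qquad G_a=\int_{\mathcal S}a\Phi.
$$

The pointwise variance $V=\sum e_{jl}^2$ satisfies $\int V\asymp\sum(j^2+l^2)^{-1}\asymp\log M$ and $\sup V\le4\int V$. Hence $\mathbb E\int|\Phi|\gtrsim\sqrt{\log M}$. Poincaré's inequality on the grid cells gives

$$
\max_aG_a\ge\int|\Phi|-CM^{-1}\|\nabla\Phi\|_2.
$$

Since $\mathbb E\|\nabla\Phi\|_2\le M$, we obtain $\mathbb E\max_aG_a\gtrsim\sqrt{\log r}$ for large $r$.

We use the following inequality of Loeper (2006). If compactly supported laws $\Lambda,\Lambda'$ have densities at most $K$, then every Lipschitz $f$ satisfies

$$
\Big|\int f\,d(\Lambda-\Lambda')\Big|\le\sqrt K\,\|\nabla f\|_2\,W_2(\Lambda,\Lambda').
$$

Apply it to the span of the $e_{jl}$. Together with (A.13), (A2), and $W_2^2\lesssim W_1$ on bounded sets, it gives

$$
\mathbb E(G_a-G_{a'})^2\lesssim W_2^2(\Lambda_a,\Lambda_{a'})\lesssim\mathbb E\|X_{k,a}-X_{k,a'}\|^2+n^{-1/4}.
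$$

Finally, apply Lemma 3 to $Y_{k,a}=\sum_j\sigma_{kj}X_{k,a,j}$ and a small constant multiple of $\sqrt r\,G$. We may take $\eta^2=r^{3/4}$, and $H\le r^{1/4}$. Both error terms are $O(\sqrt r)$. Thus $r\mathcal R\gtrsim\sqrt{r\log r}$. □

### A.5 Proof of Theorem 4.4

Write $e_\pi=\mu_{\hat P_\pi}-\mu_{P_\pi}$. With norms and inner products in $\mathcal H$,

$$
\widehat{\mathrm{Align}}(\pi)-\mathrm{Align}(\pi)=2\langle g_\pi,e_\pi\rangle+\|e_\pi\|^2. \tag{A.14}
$$

**Upper bound.** The witnesses are bounded by one and uniformly Lipschitz. Use the third construction of Section 3, with stage $j$ occurring after $J+j(d+1)$ splits. Its cells have width $2^{-J-j}$ in the witness coordinate and $2^{-j}$ in the others.

Over a $z$-cube of side $2^{-j}$, the witness varies by $O(2^{-j})$ and so meets $O(2^J)$ cells. Therefore $K_j\lesssim2^{J+jd}\lesssim r8^{-(J-j)}$, and (A.6) applies. Changing one seed changes $\Gamma$ by at most $2/r$. Hence $\mathbb E\Gamma^2\lesssim2^{-2J}+1/r$.

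Functions in the unit ball of $\mathcal H$ are uniformly Lipschitz and depend only on $z$. For them, $F_0$ is constant, so (A.5) gives $\sup_\pi\|e_\pi\|\lesssim\Gamma$.

Next apply (A.5) to the witness coordinate, with $\alpha=2^{-J}$. Here $F_0$ is a monotone function of the first seed coordinate. By (A.1),

$$
\mathbb E\sup_\pi|\langle g_\pi,e_\pi\rangle|\lesssim r^{-1/2}+2^{-2J}.
$$

Substitution in (A.14) proves the upper bound.

**Lower bound for $d\le3$.** The function $g=\mu_{P_S}-\mu_{P_T}$ is real analytic, is not identically zero, and vanishes at infinity. It is therefore nonconstant on $\mathcal C$. At the uniform design, (A.2) shows that $\operatorname{Var}_{P_n}(g_\pi)$ is bounded away from zero. The moment inequality used for $q=1$ gives $\mathbb E|\langle g_\pi,e_\pi\rangle|\gtrsim r^{-1/2}$, while $\mathbb E\|e_\pi\|^2\le1/r$.

**Lower bound for $d\ge4$.** We first rule out cancellation in (A.14). Put

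$$
\chi_k=\mathcal K(z_{I_k(\pi)},\cdot)-\mu_{P_\pi},\qquad
L_\pi=2\langle g_\pi,e_\pi\rangle,\qquad
H_\pi=r^{-2}\sum_{k\ne l}\langle\chi_k,\chi_l\rangle.
$$

Then $|\|e_\pi\|^2-H_\pi|\le4/r$. Replace each seed by an independent copy with probability $1/2$. The joint law of the seeds is unchanged, and the conditional expectation of the new $L_\pi+H_\pi$ is $L_\pi/2+H_\pi/4$. Over any finite family of designs, Jensen's inequality therefore gives

$$
\mathbb E\max|L_\pi/2+H_\pi/4|\le\mathbb E\max|L_\pi+H_\pi|.
$$

Both $L_\pi$ and $H_\pi$ are linear combinations of these two expressions. With $\mathcal E'=\mathcal E_{\rm A}(S)+1/r$, it follows that

$$
\mathbb E\max|L_\pi|+\mathbb E\max\|e_\pi\|^2\lesssim\mathcal E'. \tag{A.15}
$$

After relabeling coordinates, $\partial_1g\ne0$ at some interior point of $\mathcal C$. Replacing the first coordinate by $g$ maps a neighborhood of this point onto a cube by a bi-Lipschitz diffeomorphism. Cut that cube into $M^2$ parts along the first coordinate and $M$ parts along each other coordinate. Shrink the boxes by half and take their preimages.

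We obtain $L=M^{d+1}$ sets of probability at least $\kappa/L$, for a constant $\kappa>0$. With $\phi$ from Example 2, their images under

$$
z\mapsto(Mg(z),\phi(z)) \tag{A.16}
$$

are separated by $\gtrsim1/M$. Take $M=\lfloor(\kappa r/32)^{1/(d+1)}\rfloor$ and construct the designs (A.12) from these sets.

For uniformly random $a$, orthogonality of the signs gives

$$
\mathbb E_a\|\mu_{P_{\pi^a}}-\mu_{P_n}\|^2\le N(2\epsilon k_0/n)^2\le1/N.
$$

By Markov's inequality and (A.2), at least half of the sign vectors satisfy $\|g_{\pi^a}-g\|\lesssim1/M$. Apply the packing fact to this half, and then Lemma 4 to the features (A.16). It gives $\mathcal R\gtrsim1/M$. The last term of (A.3) is $O(Mr^{-1/2})=o(1/M)$ because $d\ge4$. Consequently,

$$
\frac1M\lesssim\mathcal D
\lesssim M\,\mathbb E\max_a|\langle g,e_{\pi^a}\rangle|+\mathbb E\max_a\|e_{\pi^a}\|
\lesssim M\mathcal E'+\sqrt{\mathcal E'}.
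$$

The last step uses $\|g_{\pi^a}-g\|\lesssim1/M$ and (A.15). Hence $\mathcal E'\gtrsim M^{-2}$. Since $1/r=o(M^{-2})$, we conclude that $\mathcal E_{\rm A}(S)\gtrsim r^{-2/(d+1)}$. □

### A.6 Proof of Theorem 4.5

Under Algorithm 2, the sampled value of $g_\pi$ is a monotone function of the seed. Its oscillation is at most $2\|g_\pi\|\le4$. By (A.14),

$$
\mathrm{Align}(\pi)-\widehat{\mathrm{Align}}(\pi)\le2|\langle g_\pi,e_\pi\rangle|\le8\sup_G|\xi(G)|,
$$

where $G$ ranges over the functions in (A.1). This proves the first assertion.

For a fixed design, (A.14) also gives $\mathbb E\widehat{\mathrm{Align}}(\pi)\le\mathrm{Align}(\pi)+1/r$. Apply the first assertion at $\hat\pi$, compare its empirical objective with that of $\pi$, and take the infimum over $\pi$. □

## Appendix B. Justification of Remark 1

Use the two sign constructions given for $q\ge3$ in Appendix A.4. They are also valid for $q=2$. This time, take $M=\lceil(C_1r\log r)^{1/q}\rceil$. Lemma 5 applies when $n\ge Cr\log r$ with $C$ large relative to $C_1$. We obtain at least $e^{N/8}/2$ designs, with $N\asymp M^q$, whose averaged feature laws satisfy the separation hypothesis of Lemma 4 at scale $h\asymp1/M$.

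The arrays of means $(\mathbb EX_{k,a})_{k\le r}$ lie in a cube of bounded side in $\mathbb R^{pr}$. Partition it into $\exp\{O(r\log r)\}$ cubes of side $1/r$. For large $C_1$, one of them contains the arrays of at least $e^r$ designs.

Restrict to these designs. Lemma 4 gives $\mathcal R\gtrsim1/M$. Subtracting the means of one reference design shows that the last term of (A.3) is at most $p/r=o(1/M)$. Therefore $\mathcal D\gtrsim(r\log r)^{-1/q}$. □

## References

Ajtai, M., Komlós, J., and Tusnády, G. (1984). On Optimal Matchings. *Combinatorica*, 4, 259-264.

Angel, O. and Spinka, Y. (2019). Pairwise Optimal Coupling of Multiple Random Variables. *arXiv:1903.00632*.

Blackwell, D. and Dubins, L. E. (1983). An Extension of Skorohod's Almost Sure Representation Theorem. *Proceedings of the American Mathematical Society*, 89, 691-692.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

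Chatterjee, S. (2005). A Simple Invariance Theorem. *arXiv:math/0508213*.

Clarberg, P., Jarosz, W., Akenine-Möller, T., and Jensen, H. W. (2005). Wavelet Importance Sampling: Efficiently Evaluating Products of Complex Functions. *ACM Transactions on Graphics*, 24, 1166-1175.

Dorronsoro, J. R. (1985). A Characterization of Potential Spaces. *Proceedings of the American Mathematical Society*, 95, 21-31.

Dudley, R. M. (1969). The Speed of Mean Glivenko-Cantelli Convergence. *Annals of Mathematical Statistics*, 40, 40-50.

Gerber, M., Chopin, N., and Whiteley, N. (2019). Negative Association, Ordering and Convergence of Resampling Methods. *Annals of Statistics*, 47, 2236-2260.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B., and Smola, A. (2012). A Kernel Two-Sample Test. *Journal of Machine Learning Research*, 13, 723-773.

Horvitz, D. G. and Thompson, D. J. (1952). A Generalization of Sampling without Replacement from a Finite Universe. *Journal of the American Statistical Association*, 47, 663-685.

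Kiefer, J. (1961). On Large Deviations of the Empiric D.F. of Vector Chance Variables and a Law of the Iterated Logarithm. *Pacific Journal of Mathematics*, 11, 649-660.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, C. T. and Anantharam, V. (2019). Pairwise Multi-Marginal Optimal Transport and Embedding for Earth Mover's Distance. *arXiv:1908.01388*.

Li, Y., Wang, W., Deng, K., and Liu, J. S. (2022). Stratification and Optimal Resampling for Sequential Monte Carlo. *Biometrika*, 109, 181-194.

Loeper, G. (2006). Uniqueness of the Solution to the Vlasov-Poisson System with Bounded Density. *Journal de Mathématiques Pures et Appliquées*, 86, 68-79.

Massart, P. (1990). The Tight Constant in the Dvoretzky-Kiefer-Wolfowitz Inequality. *Annals of Probability*, 18, 1269-1283.

McCool, M. D. and Harwood, P. K. (1997). Probability Trees. *Proceedings of Graphics Interface*, 37-46.

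Ng, A. Y. and Jordan, M. I. (2000). PEGASUS: A Policy Search Method for Large MDPs and POMDPs. *Proceedings of the 16th Conference on Uncertainty in Artificial Intelligence*, 406-415.

Pakes, A. and Pollard, D. (1989). Simulation and the Asymptotics of Optimization Estimators. *Econometrica*, 57, 1027-1057.

Rahimi, A. and Recht, B. (2007). Random Features for Large-Scale Kernel Machines. *Advances in Neural Information Processing Systems*, 20, 1177-1184.

Wang, H., Zhu, R., and Ma, P. (2018). Optimal Subsampling for Large Sample Logistic Regression. *Journal of the American Statistical Association*, 113, 829-844.

Wang, T. and Wong, W. K. (2026). Doubly Debiased Robust Subsampling for Transfer Learning. *Journal of Machine Learning Research*, 27, 1-53.

Webber, R. J. (2019). Unifying Sequential Monte Carlo with Resampling Matrices. *arXiv:1903.12583*.
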